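# Denoising Graphs Characterize Manifold Mixtures among Bounded Distributions in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators of intrinsic dimension and entropy usually assume that the data have a density on a finite dimensional manifold. We give a criterion for such structure that applies to every probability distribution with bounded support in a separable Hilbert space. Observe a random shape in white noise at signal-to-noise ratio $t$, and let $b_t(x)$ be the bias of the posterior mean when the true shape is $x$. We prove that $\int_0^\infty|b_t(x)|^2dt$ is finite, up to null sets, exactly on the part of the distribution that is a countable mixture of densities on finite dimensional Lipschitz graphs. No dimension is prescribed, and no density, doubling or compactness condition is assumed. The mean intrinsic dimension is at most the mean of this integral, and the constant one is optimal. The proof rests on a monotonicity formula that is independent of the ambient dimension. A randomized nearest neighbor graph on an i.i.d. sample estimates the integral consistently. When the integral has finite mean, the length of the graph estimates the mean dimension. For bounded densities on compact $C^1$ manifolds it also estimates the Shannon entropy.

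**Index Terms**

Intrinsic dimension, entropy, manifold hypothesis, rectifiability, Hilbert space, denoising, nearest neighbor graph.

## I. Introduction

Images and signals are naturally elements of a function space. Manifold learning supposes that a class of such objects nevertheless has finitely many degrees of freedom. Costa and Hero [1] showed how to count them: for a bounded density on a compact Riemannian manifold, the lengths of minimal spanning trees and $k$-nearest neighbor ($k$-NN) graphs determine the dimension and the intrinsic entropy. Many estimators have followed [2], [3], including some based on Gaussian denoising [4], [5]. Their analysis typically begins by assuming the manifold.

For shape spaces this assumption can fail. Families of images with sharp edges are not differentiable in $L^2$ [6]. Section VI gives such a family whose expected $k$-NN lengths equal those of a round sphere at every sample size, although it gives zero mass to every finite dimensional Lipschitz manifold. We therefore ask which distributions have an intrinsic dimension and density in the sense of [1], and whether a graph on the sample can tell. We let the dimension vary across the data, a case that [1] leaves for future work.

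Fefferman, Mitter and Narayanan [7] test whether a distribution in Hilbert space lies near a manifold with prescribed dimension, volume and reach. Nearness does not imply that an intrinsic dimension or density exists. Exact criteria come from geometric measure theory, and the closest to ours is due to Mayboroda and Volberg [8]. They show that a measure on $\mathbb R^d$ with positive and finite upper $m$-density is $m$-rectifiable if the relative displacements of its local centers of mass are square summable over scales. Villa [9] proved the converse. Azzam, Tolsa and Toro [10] replace density bounds by pointwise doubling, using distances to flat $m$-dimensional measures. In Hilbert space, Edelen, Naber and Valtorta [11] derive rectifiability from approximation by $m$-planes together with density bounds. All of these criteria start from a given finite $m$.

Here finite dimensionality is a conclusion. For an arbitrary distribution with bounded support in a separable Hilbert space, one quantity, the integrated squared bias of the optimal denoiser, identifies the part that is a mixture of densities on finite dimensional Lipschitz graphs. The same quantity bounds the mean dimension, with the sharp constant. The Besicovitch covering theorem and the local compactness behind tangent measures are unavailable in this setting. We replace them by inequalities with absolute constants, which to our knowledge are new also in $\mathbb R^d$.

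Several tools are borrowed. The limit of the normalized denoising error is the MMSE dimension of Wu and Verdú [12]. The evolution of the posterior covariance is that of Eldan's stochastic localization [13], [14]. We also use the mismatched estimation identity of Verdú and Weissman [15], [16], Duncan's formula [17], a Gaussian form of Dorronsoro's estimate [18], and the soft covering argument of information theory [19].

Section II defines the graph and its population counterpart. Section III states the dimension-free inequalities, and Section IV the characterization. Section V treats estimation, and Section VI gives two examples. The proofs are in the Appendix.

## II. Denoising Graphs and their Properties

Let $\mathbb H$ be $\mathbb R^d$ or the real space $\ell^2$. Throughout, $\mu$ is a Borel probability measure on $\mathbb H$ whose support has finite diameter $\Delta$. We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $\mathrm{KL}$ for relative entropy.

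Let $X\sim\mu$, and let the coordinates of $W$ be independent standard Brownian motions, independent of $X$. We observe

$$Y_t=tX+W_t,\qquad \mathcal F_t=\sigma(Y_s:s\le t).$$

In infinite dimensions, $\langle Y_t,x\rangle$ is defined as an almost surely (a.s.) convergent series. Write $P_x$ and $P_\mu$ for probabilities when $X=x$ and when $X\sim\mu$. The corresponding laws $P_x^T,P_\mu^T$ of $(Y_t)_{t\le T}$ are all equivalent, by the Cameron–Martin theorem. The posterior law of $X$ is proportional to

$$\exp\{\langle Y_t,x\rangle-t|x|^2/2\}\,\mu(dx).$$

Let $a_t$ be its mean and let $Q_t$ be $t$ times its covariance operator. In $\mathbb R^d$, $Q_t$ is the Jacobian of the denoiser $a_t$ with respect to the noisy shape $Y_t/t$. Define

$$b_t(x)=E_xa_t-x,\qquad \bar Q_t(x)=E_xQ_t,\qquad M(t)=tE|a_t-X|^2=E\operatorname{tr}Q_t .$$

Our main quantities are

$$B_T(x)=\int_0^T|b_t(x)|^2dt,\qquad \bar B_T=\int B_T\,d\mu. \tag{1}$$

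We drop the subscript when $T=\infty$. When there are several priors we write $a^\nu_t$, $B^\nu(x)$, $\bar B(\nu)$, $M_\nu$, and so on.

For the empirical measure $\mu_n$ of points $X_1,\dots,X_n$, these are graph functionals. Let $Z$ have independent standard normal coordinates. The *denoising graph* has edge weights

$$w_{ij}(t)=E_Z\frac{\exp\{\sqrt t\langle Z,X_j-X_i\rangle-t|X_j-X_i|^2/2\}}{\sum_k\exp\{\sqrt t\langle Z,X_k-X_i\rangle-t|X_k-X_i|^2/2\}} .$$

This is a randomized nearest neighbor rule: add noise to $X_i$, and link it to a sample point drawn from the posterior. The weights are symmetric and depend only on pairwise distances. The total squared length, and the resultant of the edges at a vertex, are

$$L_n(t)=\sum_{i,j}w_{ij}|X_j-X_i|^2=\frac{2n}{t}M_{\mu_n}(t),\qquad \sum_jw_{ij}(X_j-X_i)=b_t^{\mu_n}(X_i). \tag{2}$$

The first identity below, known from [15], [16], lets us change the prior at a finite total cost.

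*Lemma 1:* For priors $\mu,\nu$ with bounded support,

$$\int_0^TE_\nu|a^\nu_t-a^\mu_t|^2dt=2\,\mathrm{KL}(P^T_\nu\|P^T_\mu)\le2\,\mathrm{KL}(\nu\|\mu), \tag{3}$$

$$\int\!\!\int_0^\infty\Big(|b^\nu_t-b^\mu_t|^2+\frac1t\|\bar Q^\nu_t-\bar Q^\mu_t\|^2\Big)dt\,d\nu\le2\,\mathrm{KL}(\nu\|\mu). \tag{4}$$

In particular,

$$\bar B(\nu)\le2\int B^\mu d\nu+4\,\mathrm{KL}(\nu\|\mu),\qquad \int B^\mu d\nu\le2\bar B(\nu)+4\,\mathrm{KL}(\nu\|\mu). \tag{5}$$

Taking $\nu$ to be a point mass in (3) and averaging gives Duncan's formula for the mutual information between $X$ and $Y_T$:

$$I(T)=\frac12\int_0^TM(t)\frac{dt}t. \tag{6}$$

## III. Dimension-Free Inequalities

Put

$$\delta(t)=tE|b_t(X)|^2-E\operatorname{tr}(Q_t-Q_t^2).$$

To measure how far $Q_t$ is from an orthogonal projection, put

$$\psi(\lambda)=\frac{\lambda(1-\lambda)^2}{1+\lambda},\qquad N(t)=E\operatorname{tr}\psi(Q_t),\qquad J_T=\int_0^TN(t)\frac{dt}t .$$

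*Theorem 1:* For every $\mu$ with bounded support and every $T<\infty$,

$$M(T)+\int_0^T\delta(t)\frac{dt}t=\bar B_T,\qquad \delta(t)\ge\frac12E\|Q_t-\bar Q_t(X)\|^2. \tag{7}$$

In particular, $\bar B_T-M(T)$ is nonnegative and nondecreasing. Moreover,

$$J_T\le11\,\bar B_T,\qquad \bar B_T\le7M(T)+9J_T. \tag{8}$$

The number $M(t)$ is the apparent dimension at noise level $t^{-1/2}$. By (7), it can increase only at the cost of bias. By (8), a distribution with little accumulated bias has $Q_t$ close to a projection at most scales. Both statements apply to empirical measures, so they hold for every denoising graph.

## IV. Manifold Mixtures in Hilbert Space

An *$m$-graph* is a set $\{v+\varphi(v):v\in V\}$, where $V\subset\mathbb H$ is a subspace of finite dimension $m$ and $\varphi:V\to V^\perp$ is Lipschitz. Its *slope* is the Lipschitz constant of $\varphi$. A $0$-graph is a point.

A finite measure is a *manifold mixture* if it is a countable sum of measures, each absolutely continuous with respect to the Hausdorff measure $\mathcal H^m$ on some $m$-graph. The integer $m$ may differ from term to term. In other words, it is a sum of rectifiable measures of finite dimensions. Terms of different dimensions are mutually singular. Hence a manifold mixture has an intrinsic dimension $m(x)$, and a density relative to $\mathcal H^{m(x)}$, at almost every point.

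*Theorem 2:* Let $\mu$ have bounded support, and let $G\subset\mathbb H$ be a Borel set. Then $\mu|_G$ is a manifold mixture if and only if

$$\int_0^\infty|b_t(x)|^2dt<\infty\qquad\text{for }\mu\text{-almost every }x\in G .$$

The bias here is computed from all of $\mu$. The rest of $\mu$ may be fractal or infinite dimensional, and it may accumulate on $G$.

*Theorem 3:* Let $\mu$ have bounded support.

(a) If $\bar B<\infty$, then $\mu$ is a manifold mixture and

$$\int m(x)\,\mu(dx)=\lim_{t\to\infty}M(t)\le\bar B. \tag{9}$$

(b) If $\mu$ is a finite mixture of laws, each with a bounded density relative to $\mathcal H^m$ on an $m$-graph, then $\bar B<\infty$. The graphs may intersect and may have different dimensions.

A compact $C^1$ submanifold is covered by finitely many graphs, so (b) includes all bounded densities on such manifolds. Section VI-A shows that the constant in (9) cannot be improved.

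## V. Joint Intrinsic Dimension/Entropy Estimation

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$. Given a cutoff $T$, define

$$\hat B_i=\int_0^T\Big|\sum_jw_{ij}(t)(X_j-X_i)\Big|^2dt,$$

$$\hat m=\frac1{2n}\int_{T/e}^TL_n(t)\,dt,\qquad \hat H=\frac1{4n}\int_0^TL_n(t)\,dt-\frac{\operatorname{round}(\hat m)}2\log\frac T{2\pi e}.$$

As in [1], dimension and entropy are read from the slope and intercept of a growth curve. The scores $\hat B_i$ examine the model on which that reading depends.

Let $\mathcal C(r)\le\infty$ be the least number of sets of diameter at most $r$ that cover the support of $\mu$, and let

$$\kappa_n(T)=\frac1n\inf_{r>0}\mathcal C(r)e^{Tr^2}.$$

*Theorem 4:* For every $\mu$ with bounded support and all $n$ and $T<\infty$,

$$E\,\frac1n\sum_{i=1}^n\Big(\hat B_i^{1/2}-B_T(X_i)^{1/2}\Big)^2\le2\kappa_n(T). \tag{10}$$

Suppose that $T=T_n\to\infty$, $T_n\le\sqrt n$ and $\kappa_n(T_n)\to0$. Then the following limits hold in probability.

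(a) The empirical law of the $\hat B_i$ converges weakly on $[0,\infty]$ to the law of $B(X)$, and $n^{-1}\sum_i\hat B_i\to\bar B\in[0,\infty]$.

(b) If $\bar B<\infty$, then $\hat m\to\int m(x)\,\mu(dx)$.

(c) If $\mu$ has a bounded density $f$ on a compact $C^1$ submanifold of finite dimension $m\ge1$, then $\hat H\to-\int f\log f\,d\mathcal H^m$.

By Theorem 2, the mass that the limit law in (a) gives to $[0,\infty)$ is exactly the mass of the largest part of $\mu$ that is a manifold mixture.

Since $\kappa_n(T)\le e^{T\Delta^2}/n$, any cutoff with $T_n\to\infty$ and $T_n=o(\log n)$ works for all $\mu$ at once. On a compact $m$-dimensional $C^1$ manifold, $\kappa_n(T)=O(T^{m/2}/n)$ for $T\ge1$. There (10) remains informative until $T^{-1/2}$ reaches the nearest neighbor scale $n^{-1/m}$.

## VI. Examples

### A. Truncated Gaussians

For the standard Gaussian law $\gamma$ on $\mathbb R^m$, we have $a_t=Y_t/(1+t)$ and $b_t(x)=-x/(1+t)$. Thus $B(x)=|x|^2$. Let $\nu$ be $\gamma$ conditioned on a ball of probability $p$. The proof of Lemma 1 applies to the pair $\nu,\gamma$, because $a_t^\gamma$ is square integrable. It gives

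$$\bar B(\nu)^{1/2}\le(m/p)^{1/2}+(2\log(1/p))^{1/2}.$$

Letting $p\to1$ shows that (9) is sharp in every dimension.

### B. Translates of a Shape with Sharp Edges

In $L^2(\mathbb R/\mathbb Z)$, let $x_u$ be the indicator of the arc $[u,u+\frac12]$. Let $\mu$ be the law of $x_u$ for uniform $u$. Then $|x_u-x_v|^2=2\operatorname{dist}(u,v)$, so a ball of radius $r\le1$ centered on the support has mass $r^2$. The uniform law on a sphere of diameter one in $\mathbb R^3$ has the same property for Euclidean distance. The two models therefore have equal expected $k$-NN lengths, for every sample size, every $k$ and every positive edge exponent.

Now let $P_0$ be a projection of finite rank. The difference $x_u-x_v$ is supported on a set of measure $2\operatorname{dist}(u,v)$. By the Cauchy–Schwarz inequality, $|P_0(x_u-x_v)|=o(|x_u-x_v|)$ uniformly as $\operatorname{dist}(u,v)\to0$. Hence an $m$-graph contains only finitely many of the $x_u$.

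By Theorem 2, $B=\infty$ almost everywhere. With a cutoff as in Theorem 4, the average score tends to infinity for the translates and has a finite limit for the sphere.

## VII. Conclusions

For distributions with bounded support in a separable Hilbert space, being a manifold mixture is equivalent to almost everywhere square integrability of the denoising bias. The criterion requires no candidate dimension, and its mean bounds the mean dimension. It can be estimated from the pairwise distances of a sample.

The criterion is asymptotic. The bound (10) concerns a finite cutoff, and we give no rate at which $B_T$ approaches $B$. We have also treated the weights $w_{ij}$ as exact and have not analyzed their numerical approximation.

## APPENDIX

We write $Z=W_t/\sqrt t$ and $d\tau=dt/t$. The *logarithmic measure* of a set of times is its measure for $d\tau$.

### A. Proof of Lemma 1

The density of $P^t_\mu$ relative to the law of the noise is

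$$\Lambda^\mu_t=\int e^{\langle Y_t,x\rangle-t|x|^2/2}\mu(dx).$$

It satisfies $d\Lambda^\mu=\Lambda^\mu\langle a^\mu,dY\rangle$. Therefore

$$\log\frac{\Lambda^\nu_T}{\Lambda^\mu_T}=\int_0^T\langle a^\nu-a^\mu,dY\rangle-\frac12\int_0^T(|a^\nu|^2-|a^\mu|^2)\,dt .$$

Under $P_\nu$ we have $dY=X\,dt+dW$ and $E_\nu[X\mid\mathcal F_t]=a_t^\nu$. Taking expectations gives the equality in (3). The inequality is data processing.

Gaussian integration by parts in one coordinate gives $E_x[a_tZ_i]=t^{-1/2}\bar Q_t(x)e_i$, where $(e_i)$ is the coordinate basis. Now (4) follows from (3) and Bessel's inequality for the orthonormal system $1,Z_1,Z_2,\dots$ ∎

### B. Proof of Theorem 1

We prove the following lemma at the same time. Set

$$R=(I+Q)^{-1},\qquad U=2QR=2(I-R),\qquad K=3U^2-2U^3 .$$

*Lemma 2:* There is an absolute constant $C$ such that $E\|K_T\|^2\le C\bar B_T$ and, for all $t_0<\dots<t_l\le T$,

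$$\sum_{j<l}E\big\|E[K_{t_{j+1}}-K_{t_j}\mid\mathcal F_{t_j}]\big\|\le C\bar B_T .$$

In Steps 1–5, $\mathbb H=\mathbb R^d$. Let $D_i$ denote differentiation in $Z_i$ with $X$ and $t$ fixed, and put $g=\sqrt t\,(a_t-X)$. Then

$$E[g\mid\mathcal F_t]=0,\qquad E[g\otimes g\mid\mathcal F_t]=Q,\qquad D_ig=Qe_i. \tag{11}$$

The symmetric matrices $S_i=D_iQ$ are $\mathcal F_t$-measurable. Their entries are $t^{3/2}$ times third central moments of the posterior. The covariance equation of stochastic localization [13], [14] reads

$$dQ=(Q-Q^2)\,d\tau+t^{-1/2}\sum_iS_i\,d\widetilde W_i, \tag{12}$$

where $\widetilde W_t=Y_t-\int_0^ta_s\,ds$ is an $(\mathcal F_t)$-Brownian motion. Since the support is bounded, all stochastic integrals below are martingales on $[0,T]$, and all time integrals converge at zero.

*Step 1: Monotonicity.* By (12),

$$M(T)=\int_0^TE\operatorname{tr}(Q-Q^2)\,d\tau. \tag{13}$$

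This is the equality in (7). For fixed $X$, expand $g=\sum_{k\ge0}g_k$ into Hermite components of degree $k$ in $Z$, and let $c_k=E|g_k|^2$. We have $g_0=\sqrt t\,b_t(X)$ and $g_1=\bar Q_t(X)Z$. By (11),

$$E\operatorname{tr}Q=\sum_kc_k,\qquad E\|Q\|^2=\sum_kkc_k .$$

Hence

$$\delta=\sum_{k\ge2}(k-1)c_k,\qquad v:=E\|Q-\bar Q\|^2=\sum_{k\ge2}kc_k .$$

Thus $\delta\le v\le2\delta$, which completes (7).

*Step 2: Quadratic variation.* Define

$$A=2R-I=(I-Q)R,\qquad \Theta(t)=E\sum_i\operatorname{tr}(RS_iRS_i).$$

The function $\Phi(Q)=2\log\det(I+Q)-\operatorname{tr}Q$ has gradient $A$. Its second derivative in the direction $S$ is $-2\operatorname{tr}(RSRS)$. Since $A(Q-Q^2)=\psi(Q)$, Itô's formula gives $E\Phi(Q_T)=J_T-\int_0^T\Theta\,d\tau$. As $\Phi(Q)\ge-\operatorname{tr}Q$,

$$\int_0^T\Theta\,d\tau\le J_T+M(T). \tag{14}$$

*Step 3: The bound on $J_T$.* Use the test function $\phi=Ag$. Its derivatives are

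$$D_i\phi=AQe_i-2RS_iRg .$$

The last term has conditional mean zero given $\mathcal F_t$. By (11),

$$E\langle g,\phi\rangle-E\sum_i\langle D_ig,D_i\phi\rangle=E\operatorname{tr}A(Q-Q^2)=N .$$

In Hermite components, the left side is $\sum_k(1-k)E\langle g_k,\phi_k\rangle$. The term $k=1$ vanishes, so the Cauchy–Schwarz inequality gives

$$N^2\le(c_0+\delta)\Big(E|\phi|^2+E\sum_i|D_i\phi|^2\Big).$$

By (11) again, the last factor equals

$$E\operatorname{tr}A^2(Q+Q^2)+4E\sum_i\operatorname{tr}(R^2S_i\,RQR\,S_i).$$

Here $A^2(Q+Q^2)=\psi(Q)$, while $R^2\le R$ and $RQR\le R$. Therefore

$$N^2\le(c_0+\delta)(N+4\Theta).$$

Take square roots, integrate, and apply the Cauchy–Schwarz inequality. By (7), $\int_0^T(c_0+\delta)\,d\tau\le2\bar B_T$ and $M(T)\le\bar B_T$. With (14), this gives

$$J_T^2\le2\bar B_T\,(5J_T+4\bar B_T).$$

Hence $J_T\le(5+\sqrt{33})\bar B_T\le11\bar B_T$, and $\int_0^T\Theta\,d\tau\le12\bar B_T$.

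*Step 4: The reverse bound.* We have $Q-U=-AQ$, so $E\|Q-U\|^2\le N$. Also $D_iU=2RS_iR$. The Gaussian Poincaré inequality gives $E\|U-E[U\mid X]\|^2\le4\Theta$. Since $\bar Q$ is the best approximation of $Q$ by a function of $X$,

$$\delta\le v\le(\sqrt N+2\sqrt\Theta)^2\le3N+6\Theta .$$

Together with (7) and (14), this proves the second inequality in (8).

*Step 5: The process $K$.* Itô's formula gives

$$dU=(U-U^2)\,d\tau-2\sum_iRS_iRS_iR\,d\tau+2t^{-1/2}\sum_iRS_iR\,d\widetilde W_i .$$

Since $0\le U\le2I$, the first two derivatives of $U\mapsto3U^2-2U^3$ are bounded by absolute constants, as maps on Hilbert–Schmidt matrices.

The first term of $dU$ contributes $6(U-U^2)^2$ to the drift of $K$, and this has norm at most $C\operatorname{tr}\psi(Q)$. The second term and the Itô correction each contribute a drift of norm at most $C\sum_i\operatorname{tr}(RS_iRS_i)$. For the second term we use that $RS_iRS_iR$ is positive, so that its norm is at most its trace.

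The expected total variation of the drift part of $K$ is thus at most $C\int_0^T(N+\Theta)\,d\tau\le23C\bar B_T$. Finally, $\|K\|^2\le C\operatorname{tr}Q$. This proves Lemma 2 in $\mathbb R^d$.

*Step 6: Passage to $\ell^2$.* Apply the preceding steps to the vector $X^d$ of the first $d$ coordinates of $X$. Its observation $\sigma$-fields $\mathcal F^d_t$ increase to $\mathcal F_t$. By martingale convergence, $a^d_t\to a_t$ in $L^2$, and $Q^d_t\to Q_t$ in $L^2$ for the trace norm.

The bias and mean Jacobian of the $d$-dimensional model are $E[a_t^d-X^d\mid X]$ and $E[Q^d_t\mid X]$, so they converge too. The same holds for the conditional expectations in Lemma 2. The bounds $\operatorname{tr}Q^d_t\le t\Delta^2$ and $|b_t^d(X^d)|\le\Delta$ justify dominated convergence in time. Thus (7), (8), (13) and Lemma 2 hold in $\ell^2$. ∎

### C. Proof of Theorem 2

Lemmas 3–5 assume that $\bar B<\infty$. Let $\Pi_t$ be the spectral projection of $Q_t$ onto its eigenvalues above $1/2$. Comparing eigenvalues one at a time gives

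$$\|Q-\Pi\|^2+\|K-\Pi\|^2+\operatorname{tr}(I-\Pi)Q\le C\operatorname{tr}\psi(Q). \tag{15}$$

By (8), we can fix increasing times $t_j\in[e^j,e^{j+1}]$ with $\sum_jN(t_j)<\infty$.

*Lemma 3:* There is a measurable field $P(x)$ of orthogonal projections of finite rank such that, a.s.,

$$\Pi_{t_j}\to P(X),\qquad Q_{t_j}\to P(X),\qquad \sqrt{t_j}\,(I-\Pi_{t_j})(a_{t_j}-X)\to0 .$$

For almost every $x$ and every $\eta>0$, the set $\{t\ge1:\|\bar Q_t(x)-P(x)\|>\eta\}$ has finite logarithmic measure.

*Proof:* Take any deterministic sequence of times increasing to infinity. By Lemma 2 and the Doob decomposition, $K$ along this sequence is an $L^1$-bounded Hilbert-valued martingale plus an a.s. absolutely convergent series. Hence it converges a.s. Merging two sequences shows that the limit $P$ does not depend on the sequence.

By (15), both $\Pi_{t_j}$ and $Q_{t_j}$ tend to $P$. So $P$ is a Hilbert–Schmidt projection and has finite rank. The third limit follows from

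$$\sum_jt_jE|(I-\Pi_{t_j})(a_{t_j}-X)|^2=\sum_jE\operatorname{tr}(I-\Pi_{t_j})Q_{t_j}<\infty .$$

Now take times $s_j$ with $\log s_j$ uniform on $[j,j+1]$, independent of each other and of $(X,W)$. By Fubini's theorem, $K_{s_j}\to P$ a.s. Apply the second Borel–Cantelli lemma conditionally on $(X,W)$. It shows that $\{t\ge1:\|K_t-P\|>\eta\}$ a.s. has finite logarithmic measure, for every $\eta>0$.

By (7), (8) and (15), $\int\|K_t-\bar Q_t(X)\|^2d\tau<\infty$ a.s. So the last conclusion also holds with $\bar Q_t(X)$ in place of $K_t$. This property determines $P$ from $X$. ∎

Let $G_m=\{x:\operatorname{rank}P(x)=m\}$.

*Lemma 4:* Up to a null set, $G_m$ is covered by countably many $m$-graphs, whose slopes can be taken smaller than any given positive number.

*Proof:* Fix $0<\eta<1/14$ and a countable dense family of projections $P_0$ of rank $m$. For each $x$, consider the following event, which depends only on the observation:

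$$\mathcal E_j(x)=\big\{\sqrt{t_j}\,|(I-\Pi_{t_j})(a_{t_j}-x)|\le\eta,\ \ \|\Pi_{t_j}-P_0\|\le\eta\big\}.$$

Let $G(P_0,l)$ be the set of $x$ such that $P_x(\mathcal E_j(x))\ge0.9$ for all $j\ge l$. By Lemma 3, these sets cover almost all of $G_m$.

Take distinct $x,x'\in G(P_0,l)$ with $|x-x'|\le t_l^{-1/2}$. Let $j\ge l$ be the largest index with $\sqrt{t_j}\,|x-x'|\le1$. Since $t_{j+1}\le e^2t_j$, we have $t_j^{-1/2}\le e|x-x'|$.

The relative entropy between $P^{t_j}_x$ and $P^{t_j}_{x'}$ is $t_j|x-x'|^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathcal E_j(x)$ and $\mathcal E_j(x')$ intersect. Using an observation that lies in both, we get

$$|(I-P_0)(x-x')|\le2\eta t_j^{-1/2}+\eta|x-x'|\le7\eta|x-x'| .$$

So a subset of $G(P_0,l)$ with diameter at most $t_l^{-1/2}$ is the graph of a $9\eta$-Lipschitz map on part of the range of $P_0$. Kirszbraun's theorem extends the map to the whole range. For $m=0$, the subset has at most one point. Separability of $\mathbb H$ completes the proof. ∎

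*Lemma 5:* The measure $\mu|_{G_m}$ is absolutely continuous with respect to $\mathcal H^m$.

*Proof:* We may assume $m\ge1$. Suppose that the claim fails. By Lemmas 3 and 4 and inner regularity, there is a compact set $F\subset G_m$ with these properties:

1. $F$ lies in an $m$-graph, $\mu(F)>0$ and $\mathcal H^m(F)=0$.
2. The logarithmic measure of $\{t\ge1:\|\bar Q^\mu_t(x)-P(x)\|>1/4\}$ is bounded uniformly in $x\in F$.

Let $\nu=\mu(\cdot\mid F)$, so that $\mathrm{KL}(\nu\|\mu)=-\log\mu(F)$. By (5), $\bar B(\nu)<\infty$. By (4), and by (7) applied to $\nu$,

$$\int_1^\infty E_\nu\|Q^\nu_t-\bar Q^\mu_t(X)\|^2d\tau<\infty .$$

Let $r_t$ be the number of eigenvalues of $Q^\nu_t$ above $1/2$. If $\|Q_t^\nu-P(X)\|<1/2$, then $r_t\ge m$. Property 2 and Chebyshev's inequality therefore give

$$\int_1^\infty P_\nu(r_t<m)\,d\tau<\infty .$$

For $\lambda\le1/2$ we have $2\lambda-\lambda^2\ge0$. For $\lambda>1/2$ we have $2\lambda-\lambda^2\ge1-3\psi(\lambda)$. Thus, with $Q=Q^\nu_t$,

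$$m-\operatorname{tr}Q\le\operatorname{tr}(Q-Q^2)+m\,\mathbf 1\{r_t<m\}+3\operatorname{tr}\psi(Q).$$

Take expectations and integrate over $[1,T]$ against $d\tau$. The right side stays bounded, by (13) and Theorem 1 applied to $\nu$. By (6),

$$I_\nu(T)\ge\frac m2\log T-C. \tag{16}$$

On the other hand, the projection of $F$ onto the base of its graph is compact and Lebesgue null. So $F$ is covered by $k_T=o(T^{m/2})$ sets of diameter at most $T^{-1/2}$. Choose a point in each, and let $\sigma$ be uniform on these points. Then

$$I_\nu(T)\le\int\mathrm{KL}(P^T_x\|P^T_\sigma)\,\nu(dx)\le\log k_T+\frac12 .$$

This contradicts (16). ∎

The converse needs only one reference measure on each graph.

*Lemma 6:* Let $\Gamma$ be an $m$-graph with $m\ge1$. Let $\sigma$ be the lift to $\Gamma$ of the uniform law on a cube in its base. Then $\bar B(\sigma)<\infty$.

*Proof:* Identify the base with $\mathbb R^m$, and write $X=V+\varphi(V)$, where $V$ is uniform on the cube with density $p$. Multiplying by a cutoff that equals one on the cube, we may assume that $\varphi$ has compact support. The base component of $Y_t/t$ is $V'=V+Z'/\sqrt t$, with $Z'$ standard normal in $\mathbb R^m$.

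Comparing $a_t$ with the estimator $V'+\varphi(V')$ gives

$$M(t)\le m\,(1+\operatorname{Lip}(\varphi)^2). \tag{17}$$

This bound holds for any prior on the graph. Writing $h$ for differential entropy, data processing gives

$$I(T)\ge h(V)+\frac m2\log\frac T{2\pi e}. \tag{18}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Q_t$, and put $\rho_t=\sum_{i>m}\lambda_i$. Then $\rho_t/t$ is the least posterior mean squared distance from $X$ to an affine $m$-plane.

Let $\ell_y$ be the best affine approximation of $\varphi$ in $L^2$ of the law of $y+Z'/\sqrt t$. The graph of $\ell_{V'}$ is an $\mathcal F_t$-measurable $m$-plane. Using it as a competitor, and then applying Plancherel's theorem, we obtain

$$\frac{E\rho_t}t\le p\int_{\mathbb R^m}E\big|(\varphi-\ell_y)(y+Z'/\sqrt t)\big|^2dy=p\int|\hat\varphi(\xi)|^2\,\chi(|\xi|^2/t)\,d\xi .$$

Here $\chi(s)=1-e^{-s}-se^{-s}$, and the two subtracted terms come from the Hermite components of degrees zero and one. Since $\int_0^\infty\chi(s)s^{-2}ds=1$,

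$$\int_0^\infty E\rho_t\,d\tau\le p\int\|\nabla\varphi\|^2<\infty. \tag{19}$$

Use $\psi(\lambda)\le(1-\lambda)^2$ for the first $m$ eigenvalues and $\psi(\lambda)\le\lambda+\lambda^2$ for the others. This gives

$$\operatorname{tr}\psi(Q)\le(m-\operatorname{tr}Q)-\operatorname{tr}(Q-Q^2)+3\rho_t .$$

By (6) and (13),

$$J_T-J_1\le m\log T-2I(T)+2I(1)+M(1)+3\int_1^TE\rho_t\,d\tau .$$

The right side is bounded above, by (18) and (19). Now (17) and the second inequality in (8) give $\bar B(\sigma)<\infty$. ∎

*Proof of Theorem 2:* Suppose that $B^\mu<\infty$ almost everywhere on $G$. For each integer $l$ with $\mu(B^\mu\le l)>0$, let $\nu=\mu(\cdot\mid B^\mu\le l)$. By (5), $\bar B(\nu)<\infty$. By Lemmas 4 and 5, $\nu$ is a manifold mixture. The sets $\{B^\mu\le l\}$ exhaust almost all of $G$, so $\mu|_G$ is a manifold mixture too.

Conversely, suppose that $\mu|_G$ is a manifold mixture. Almost all of $G$ is then covered by countably many sets $F$ of positive measure for which $\nu=\mu(\cdot\mid F)$ has a bounded density relative to some $\sigma$. Here $\sigma$ is either a measure as in Lemma 6 or a point mass, which has zero bias.

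In both cases $B^\sigma<\infty$ $\nu$-almost everywhere. Both $\mathrm{KL}(\nu\|\sigma)$ and $\mathrm{KL}(\nu\|\mu)$ are finite. Two applications of (4) show that $B^\nu$, and then $B^\mu$, are finite $\nu$-almost everywhere. ∎

### D. Proof of Theorem 3

(a) Lemmas 4 and 5 show that $\mu$ is a manifold mixture with $m(x)=\operatorname{rank}P(x)$. By (7), $M(t)$ has a limit $M_\infty\le\bar B$. Lemma 3 and Fatou's lemma give $\int m\,d\mu\le M_\infty$.

For the opposite inequality, fix $\eta>0$. By Lemma 4 there is a finite partition $F_0,\dots,F_l$ in which $p_0=\mu(F_0)$ is as small as we wish, and each $F_j$ with $j\ge1$ lies in some $G_{m_j}$ and in an $m_j$-graph of slope at most $\eta$. Discard null sets, and put $\nu_j=\mu(\cdot\mid F_j)$.

By (3), $\int_T^{eT}E_{\nu_j}|a^{\nu_j}_t-a^\mu_t|^2dt\to0$ as $T\to\infty$. Minkowski's inequality gives

$$M_\infty=\lim_{T\to\infty}\int_T^{eT}E|a^\mu_t-X|^2dt\le\sum_j\mu(F_j)\sup_tM_{\nu_j}(t).$$

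Use (17) for $j\ge1$, and (7) and (5) for $j=0$. Then

$$M_\infty\le(1+\eta^2)\int m\,d\mu+2\int_{F_0}B^\mu d\mu+4p_0\log\frac1{p_0}.$$

Let $p_0\to0$ and then $\eta\to0$.

(b) Write $\mu=\sum_jp_j\nu_j$, a finite sum with $p_j>0$. Each $\nu_j$ is a point mass or has a bounded density relative to a measure from Lemma 6. The first inequality in (5) gives $\bar B(\nu_j)<\infty$. Since $\mathrm{KL}(\nu_j\|\mu)\le\log(1/p_j)$, the second gives $\int B^\mu d\nu_j<\infty$. ∎

### E. Proof of Theorem 4

Let $Y$ be the observation generated by $X_1$, and put $q_j=(dP^T_{X_j}/dP^T_\mu)(Y)$. For $j\ge2$, $X_j$ is independent of $Y$, so $Eq_j=1$. Symmetry and Jensen's inequality give

$$E\,\mathrm{KL}(P^T_{\mu_n}\|P^T_\mu)=E\log\Big(\frac1n\sum_jq_j\Big)\le\frac{Eq_1}n .$$

Partition the support into $\mathcal C(r)$ Borel sets of diameter at most $r$. For a cell $F$ of positive mass, $P^T_\mu\ge\mu(F)P^T_{\mu(\cdot\mid F)}$. By convexity of $s\mapsto1/s$, for $x\in F$,

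$$E_x\frac{dP^T_x}{dP^T_\mu}\le\frac1{\mu(F)}\int e^{T|x-x'|^2}\mu(dx'\mid F)\le\frac{e^{Tr^2}}{\mu(F)} .$$

So $Eq_1\le\mathcal C(r)e^{Tr^2}$. By (3),

$$E\,\frac1n\sum_i\int_0^TE_{X_i}|a^{\mu_n}_t-a^\mu_t|^2dt=2E\,\mathrm{KL}(P^T_{\mu_n}\|P^T_\mu)\le2\kappa_n(T). \tag{20}$$

The bound (10) follows from (2), Jensen's inequality and the triangle inequality in $L^2(dt)$.

(a) By (10), we may replace $\hat B_i$ by $B_{T_n}(X_i)$ in both assertions. They then follow from $B_T\uparrow B$ and the law of large numbers.

(b) By (2), (20) and Minkowski's inequality, $\hat m^{1/2}-(n^{-1}\sum_i\xi_i)^{1/2}\to0$ in probability, where

$$\xi_i=\int_{T/e}^TE_{X_i}|a^\mu_t-X_i|^2dt .$$

These variables are i.i.d. and lie in $[0,T\Delta^2]$. Their mean tends to $\int m\,d\mu$, by (9). The variance of their average is therefore $O(T/n)$, which tends to zero.

(c) By Theorem 3(b) and part (b), $\operatorname{round}(\hat m)=m$ with probability tending to one. By (2) and (6),

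$$\frac1{4n}\int_0^TL_n\,dt=I_{\mu_n}(T)=\frac1n\sum_i\mathrm{KL}(P^T_{X_i}\|P^T_\mu)-\mathrm{KL}(P^T_{\mu_n}\|P^T_\mu).$$

The last term tends to zero in probability, by (20). The summands are i.i.d., lie in $[0,T\Delta^2/2]$, and have mean $I_\mu(T)=O(\log T)$. Their average has variance $O(T\log T/n)$. It remains to prove

$$I_\mu(T)-\frac m2\log\frac T{2\pi e}\longrightarrow-\int f\log f\,d\mathcal H^m. \tag{21}$$

Partition the manifold into finitely many Borel sets, each contained in an $m$-graph of slope at most $\eta$. Let $p_j$ be their positive masses and $\nu_j$ the conditional laws. Since $Y_t/t\to X$ coordinatewise, the full observation determines the cell. The chain rule and martingale convergence give

$$I_\mu(T)=-\sum_jp_j\log p_j+\sum_jp_jI_{\nu_j}(T)+o(1).$$

Under $\nu_j$, write $X=V+\varphi(V)$ and $V'=V+Z'/\sqrt T$, as in Lemma 6. Given $V'$, compare the normal component of the observation with that generated by the signal $\varphi(V')$. This gives

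$$0\le I_{\nu_j}(T)-I(V;V')\le\frac T2E|\varphi(V)-\varphi(V')|^2\le\frac{m\eta^2}2 .$$

Moreover, $I(V;V')=h(V')+\frac m2\log(T/2\pi e)$, and $h(V')\to h(V)$. For the last limit, $h(V')\ge h(V)$, and the opposite bound in the limit follows from lower semicontinuity of relative entropy with respect to a Gaussian.

By the area formula, $h(V)$ differs from the intrinsic entropy of $\nu_j$ by at most $m\eta^2/2$. Summing over $j$ and letting $\eta\to0$ proves (21). ∎
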